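\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{Perfect Secrecy or No Secrecy: Secure Function Computation with Two Transmitting Nodes Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes send public messages to a fusion center, which computes a function of their observations and its own, while an eavesdropper with side information listens. The source is memoryless with finite alphabets, and the encoders may use private randomness. We prove that no algorithm, given the source distribution, can tell perfect secrecy from the complete absence of secrecy. From any Turing machine we construct a source, with independent uniform observations at the two nodes, and a one-bit function. If the machine halts, the function can be computed with vanishing leakage about its output. If it does not halt, every reliable code, at any storage rates, leaves the eavesdropper with zero equivocation rate about the output and about both observations. For invertible functions, it is likewise undecidable whether any secrecy is possible, and the least secrecy and privacy leakage rates cannot be approximated within any additive constant. The alphabets grow with the machine. The proof uses $\mathrm{MIP}^*=\mathrm{RE}$ and a general theorem that turns a small gap between two equivocation rates into a gap between exactly zero and an arbitrarily large rate.
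\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a network in which two nodes observe random sequences and help a fusion center to compute a function by sending it one public message each. An eavesdropper (Eve) sees both messages and a correlated sequence. Tu and Lai \cite{TuLai} studied the resulting trade-off between storage and leakage. G\"unl\"u, Bloch, and Schaefer \cite{GBS} added a remote source whose privacy must be protected, and characterized the rate region for one transmitting node. For two transmitting nodes, G\"unl\"u \cite{Gunlu} gave inner and outer bounds. The region was left open even for invertible functions, for which the storage problem alone is solved by Slepian--Wolf (SW) coding \cite{SW}. Related models with two encoders are studied in \cite{GEP,VP}.

The first question about such a system is whether it can keep anything secret. For one transmitting node and an invertible function there is a single-letter answer. The largest equivocation rate of the observation $\tX$ is $\max_{P_{V|\tX}}[H(\tX|V,Z)-H(\tX|V,Y)]$, where $Y$ and $Z$ are observed by the fusion center and Eve \cite{PR}. It vanishes exactly when Eve's channel is more capable, in the sense of \cite{KM}, than that of the fusion center. We show that with two transmitting nodes the question is undecidable.

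Undecidability is known for network coding \cite{Li}, and several memoryless network capacities have recently been shown to be uncomputable. The closest work in method is that of Wydaeghe \cite{Wyd}, whose first section also reviews results for discrete relay and interference channels. He uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to encode orthogonality of subspaces in Gaussian networks with many nodes, and he bounds the gain from dependent inputs by their total correlation. Our Lemma~\ref{lem:gap} is of this kind, with two inputs. Such a reduction separates two nearby rates, which does not settle whether a rate is zero. Theorem~\ref{theo:zero} supplies that step.

\subsection{Secrecy Metrics for Function Inputs and Outputs}
The secrecy metric of \cite{TuLai,GBS,Gunlu} measures the leakage about the function inputs. As explained in \cite{Gunlu}, it stands in for the leakage about the function output, whose analysis depends on the function. Tyagi, Narayan, and Gupta \cite{TNG} characterized when the output can be kept secret in an interactive model where Eve has no side information, and \cite{VCKZ} gives bounds when she has some. We treat both metrics.

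\subsection{Summary of Contributions}
The following results concern algorithms whose input is a source distribution with rational probabilities on arbitrary finite alphabets.
\begin{itemize}
\item For invertible functions, it is undecidable whether Eve's equivocation rate must be zero, even if it is promised that otherwise it can exceed any prescribed constant.
\item For a one-bit function, it is undecidable whether the output can be kept perfectly secret, even if it is promised that otherwise it leaks completely.
\item Consequently, every computable lower bound on the output leakage is trivial for some source that leaks everything.
\item We prove a general comparison theorem for channels with two inputs. Suppose the advantage of the fusion center over Eve has an upper bound that tolerates slightly dependent inputs. Then a random hash for Eve and rare erasures for the fusion center remove the advantage exactly.
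\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:main} derives the two main theorems from Theorem~\ref{theo:zero} and Lemma~\ref{lem:gap}, which are proved in Sections~\ref{sec:zero} and~\ref{sec:gap}. Section~\ref{sec:conclusion} lists open problems.

\subsection{Notation}
Logarithms are natural, $H_b$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. For a vector $v$, $|v|$ is its Euclidean norm and $|v|_L^2=v\T Lv$. Projections are orthogonal, and $P^\perp=I-P$. Constants in $O(\cdot)$ are computable from the fixed data and never depend on the blocklength or the code. Turing machines run on the empty input.

\section{System Model}\label{sec:model}
We use the model of \cite{Gunlu}. A \emph{source} is a distribution $P_XP_{\tX_1|X}P_{\tX_2|X}P_{YZ|X}$ on finite alphabets, from which $n$ independent and identically distributed (i.i.d.) samples are drawn. Here $X$ is the remote source. Node $j\in\{1,2\}$ computes an index $W_j\in\mathcal W_j$ from $\tX_j^n$ and private randomness, which the random binning encoders of \cite{Gunlu} also use. Put $W=(W_1,W_2)$ and $\tX=(\tX_1,\tX_2)$. The fusion center estimates $f^n=\{f(\tX_{1,i},\tX_{2,i},Y_i)\}_{i=1}^n$ from $(W,Y^n)$, and Eve observes $(W,Z^n)$. A sequence of codes is \emph{reliable} if the block error probability tends to zero.

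\subsection{Leakage about the Function Inputs}
\begin{Definition}
The \emph{lossless region} $\mathcal R$ is the closure of the set of tuples $(R_{\rm s},R_{{\rm w},1},R_{{\rm w},2},R_{\ell,\rm Dec},R_{\ell,\rm Eve})$ that bound from above, for some reliable sequence of codes, the upper limits of
\[
\tfrac1nI(\tX^n,Y^n;W|Z^n),\quad \tfrac1n\log|\mathcal W_1|,\quad \tfrac1n\log|\mathcal W_2|,\quad \tfrac1nI(X^n;W|Y^n),\quad \tfrac1nI(X^n;W|Z^n),
\]
respectively.\hfill$\lozenge$
\end{Definition}

A function is \emph{invertible} if $H(\tX|f,Y)=0$. The identity $f=\tX$ is an example. SW coding with no regard for secrecy always achieves the region $\mathcal R_0$ given by
\begin{align*}
&R_{{\rm w},1}\ge H(\tX_1|\tX_2,Y),&&R_{{\rm w},2}\ge H(\tX_2|\tX_1,Y),&&R_{{\rm w},1}+R_{{\rm w},2}\ge H(\tX|Y),\\
&R_{\rm s}\ge H(\tX|Z),&&R_{\ell,\rm Dec}\ge I(\tX;X|Y),&&R_{\ell,\rm Eve}\ge I(\tX;X|Z).
\end{align*}
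These leakage rates are those of publishing both observations. The region $\mathcal R_0$ appears in \cite[Lemma~4]{Gunlu} for a fusion center whose channel is degraded with respect to Eve's.

\subsection{Leakage about the Function Output}
\begin{Definition}
The \emph{output leakage} $R_f$ is the infimum of $\limsup\frac1nI(f^n;W|Z^n)$ over all reliable sequences of codes, with no storage constraint.\hfill$\lozenge$
\end{Definition}
The trivial bounds are $0\le R_f\le H(f|Z)$.

\section{Undecidability Results}\label{sec:results}
\subsection{Invertible Functions}
\begin{Theorem}\label{theo:inv}
An algorithm maps a Turing machine and a positive integer $K$ to a source with rational probabilities, in which $\tX_1$ and $\tX_2$ are independent uniform binary strings and $X=\tX$, such that the following holds for every invertible function.

\emph{(Achievability):} If the machine halts, then $\mathcal R$ contains a tuple with $R_{\rm s}=R_{\ell,\rm Eve}=H(\tX|Z)-K$.

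\emph{(Converse):} If it does not halt, then $\frac1nH(\tX^n|W,Z^n)\to0$ for every reliable sequence of codes, and $\mathcal R=\mathcal R_0$.
\end{Theorem}

\subsection{One-Bit Functions}
\begin{Theorem}\label{theo:bit}
An algorithm maps a Turing machine to a source with rational probabilities, in which $\tX_1$ and $\tX_2$ are independent uniform binary strings, and a Boolean function $f$ with $H(f|Z)=\log2$, such that the following holds.

\emph{(Achievability):} If the machine halts, then some reliable sequence of codes has $I(f^n;W,Z^n)\to0$. In particular, $R_f=0$.

\emph{(Converse):} If it does not halt, then every reliable sequence of codes has $\frac1nH(f^n,\tX^n|W,Z^n)\to0$. In particular, $R_f=\log2$.
\end{Theorem}

The function is a parity of the bits of $\tX$, with random coefficients known to the fusion center and to Eve.

Call a lower bound \emph{effective} if it is valid for all instances and an algorithm approximates it from below. By compactness, this covers any valid bound that minimizes a rational combination of entropies, subject to finitely many Markov chains and non-strict entropy inequalities, with a computable number of letters and computable cardinality bounds.

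\begin{Corollary}
It is undecidable whether $\mathcal R=\mathcal R_0$ for the identity function, and no algorithm approximates $R_f/\log2$ for all Boolean functions with error less than $1/2$. Every effective lower bound on $R_f$ is at most zero for some instance with $R_f=H(f|Z)=\log 2$. For every $K$, every effective lower bound on the least $R_{\rm s}$, or the least $R_{\ell,\rm Eve}$, for the identity function is loose by at least $K$ for some source.
\end{Corollary}
\begin{proof}
Either algorithm would decide the halting problem. If one of the last two claims failed, a machine would run forever exactly when the bound for its source exceeds $0$, respectively $H(\tX|Z)-K$. We could then enumerate the machines that do not halt, which is impossible.
\end{proof}

\subsection{Two Ingredients}
A \emph{channel pair} consists of two finite memoryless channels $P_{Y|X}$ and $P_{Z|X}$ with input $X=(X_1,X_2)$, where all entries of $P_{Y|X}$ are positive. Put
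\[
\kappa=\max_{x,x',y}\log\frac{P_{Y|X}(y|x)}{P_{Y|X}(y|x')}.
\]
The \emph{advantage} of a random input $X^n$, which need not be i.i.d., is
\[
F(X^n)=I(X^n;Y^n)-I(X^n;Z^n)=H(X^n|Z^n)-H(X^n|Y^n).
\]
The pair is \emph{additive} if $X_1,X_2$ range over an abelian group, $Y=X+N$, and $Z=(X+N',T')$, where $N$ and $(N',T')$ are independent of $X$.

\begin{Lemma}\label{lem:gap}
An algorithm maps a Turing machine to positive rationals $\theta,\gamma,\mu$ and an additive channel pair, with rational probabilities and a group whose order is a power of two, such that the following holds. If the machine halts, then for some $n$ an input with independent $X_1^n,X_2^n$ has $F(X^n)\ge n(\theta+\gamma)$. If it does not halt, then
\begin{equation}\label{eq:robust}
F(X^n)\le n(\theta-\gamma)+\mu I(X_1^n;X_2^n)\qquad\text{for all $n$ and all inputs.}
\end{equation}
\end{Lemma}

\begin{Definition}
An input letter $x$ of the \emph{$(k,M)$-extension} of a channel pair is a block of $k$ original inputs. The output $Y_\star$ consists of the $k$ outputs of $P_{Y|X}$, all of which are erased together with probability $2/k$. The output $Z_\star$ consists of the $k$ outputs of $P_{Z|X}$, a uniformly random function $g$ from input letters to $\{1,\dots,M\}$, and the value $g(x)$. The function $g$ is drawn afresh for each letter.\hfill$\lozenge$
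\end{Definition}

\begin{Theorem}\label{theo:zero}
From a channel pair with rational probabilities and positive rationals $\theta,\gamma,\mu$ one can compute an integer $k_0$ with the following property. If \eqref{eq:robust} holds, $k\ge k_0$, and $\log M\ge k\theta$, then the $(k,M)$-extension satisfies
\begin{equation}\label{eq:zero}
H(X^n|Z_\star^n)\le(1+k\kappa)\,H(X^n|Y_\star^n)
\end{equation}
for all $n$ and all inputs with independent $X_1^n$ and $X_2^n$.
\end{Theorem}

The point of \eqref{eq:zero} is that it has no additive error term.

\section{Proof of Theorems~\ref{theo:inv} and~\ref{theo:bit}}\label{sec:main}
Apply Lemma~\ref{lem:gap} and form the $(k,M)$-extension, with $k\ge k_0$ and $k\theta\le\log M\le k\theta+1$. Choose $k$ so large that
\begin{equation}\label{eq:k}
k\gamma-1-2\log|\mathcal Y|\ge K+1,
\end{equation}
where $\mathcal Y$ is the original output alphabet and $K=1$ for Theorem~\ref{theo:bit}. Let $X=(X_1,X_2)$ be a uniform input letter of the extension, written as a binary string. Let $Y_\star$ and $Z_\star$ be conditionally independent given $X$.

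For Theorem~\ref{theo:inv}, node $j$ observes $X_j$, the fusion center $Y_\star$, and Eve $Z_\star$.

For Theorem~\ref{theo:bit}, draw independent uniform bits $B_1,B_2$ and an independent uniform string $\Omega$ of the same length as $X$. Node $j$ observes $\tX_j=(X_j,B_j)$, the fusion center $(Y_\star,\Omega)$, and Eve $(Z_\star,\Omega)$. The remote source is $\tX$, and
\[
f=B_1\oplus B_2\oplus\langle\Omega,X\rangle,
\]
with the inner product taken modulo two.

\subsection{Achievability}
Suppose the machine halts, and let $n_0$ be the length of the input in Lemma~\ref{lem:gap}. Then $k$ independent copies of that input form an input of length $n_0$ for the extension. Per letter, the erasures reduce its advantage by at most $2\log|\mathcal Y|$ and the hash reduces it by at most $\log M$. By \eqref{eq:k}, the advantage is at least $n_0(K+1)$. For $n$ a multiple of $n_0$, let $\xi=(\xi_1,\xi_2)$ consist of $n/n_0$ independent such blocks.

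\textbf{Invertible Functions}: Node $j$ draws $\xi_j$ privately and announces $V_j=X_j^n-\xi_j$. The pair $V=(V_1,V_2)$ is independent of $\xi$ and the noise. After subtracting $V$, the fusion center and Eve hold the channel outputs for the input $\xi$, because the pair is additive and a translate of $g$ is again uniformly random. Hence
\begin{equation}\label{eq:adv}
H(X^n|V,Z_\star^n)-H(X^n|V,Y_\star^n)\ge n(K+1).
\end{equation}
The blocks are i.i.d., so the SW theorem gives bin indices $J=(J_1,J_2)$, of total length at most $H(X^n|V,Y_\star^n)+n$ nats, from which the fusion center reliably recovers $X^n$. With $W=(V,J)$ we obtain $H(X^n|W,Z_\star^n)\ge nK$. Both leakages to Eve equal $nH(X|Z_\star)-H(X^n|W,Z_\star^n)$, which proves the claim.

\textbf{One-Bit Function}: Node $j$ also sends $C_j=B_j^n\oplus\phi_j(X_j^n)$, where $\phi_1,\phi_2$ are independent uniformly random functions into $\{0,1\}^n$. The fusion center recovers $\tX^n$, and hence $f^n$. We have $f^n=C_1\oplus C_2\oplus\phi(X^n)$ with
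\[
\phi(x^n)=\phi_1(x_1^n)\oplus\phi_2(x_2^n)\oplus\{\langle\Omega_i,(x_{1,i},x_{2,i})\rangle\}_{i=1}^n .
\]
The random map $\phi$ is two-universal, and $(C_1,C_2)$ is independent of $(X^n,V,J,Z_\star^n,\Omega^n,\phi_1,\phi_2)$.

We use the leftover hash lemma \cite{RW} in the following form. Suppose $P(X|S)\le e^{-s}$ except with probability $\epsilon$, and $J$ takes at most $e^b$ values. Then an independent two-universal hash of $X$ to $n$ bits is within variational distance $2\epsilon+e^{(n\log2+b-s)/2}$ of a uniform string independent of $S$, $J$, and the choice of hash.

Take $S=(V,Z_\star^n)$ and $s=H(X^n|S)-n/10$. Then $\epsilon$ is exponentially small, and $s-b\ge0.9n$ by \eqref{eq:adv}. Since $\log2<0.9$, the distance is exponentially small. Thus $I(f^n;W,Z_\star^n,\Omega^n|\phi_1,\phi_2)\to0$, and some fixed choice of $\phi_1,\phi_2$ does at least as well.

\subsection{Converse}
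Suppose the machine does not halt. In both models, $X_1^n$ and $X_2^n$ are independent given $W$, and $W-X^n-(Y_\star^n,Z_\star^n)$ is a Markov chain. Applying Theorem~\ref{theo:zero} for each value of $W$ gives
\begin{equation}\label{eq:zeroW}
H(X^n|W,Z_\star^n)\le(1+k\kappa)H(X^n|W,Y_\star^n).
\end{equation}

\textbf{Invertible Functions}: The right side of \eqref{eq:zeroW} is $o(n)$ by Fano's inequality. This gives the three leakage bounds in $\mathcal R_0$, and the SW converse gives the storage bounds.

\textbf{One-Bit Function}: Let $P_e$ be the error probability and put $B=B_1\oplus B_2$. Draw a conditionally independent copy of $(X^n,B^n)$ given $(W,Y_\star^n)$. The sequence $\Omega^n$ is independent of all these variables. The function sequences of the original and of the copy each equal the decoder output with probability $1-P_e$. If the copy differs from the original, these two sequences differ with probability at least $1/2$. Thus the copy is wrong with probability at most $4P_e$, and
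\[
H(X^n|W,Y_\star^n)+H(B^n|X^n,W)=H(X^n,B^n|W,Y_\star^n)=o(n).
\]
The strings $B_1^n,B_2^n$ are independent given $(X^n,W)$, so $H(B_j^n|X^n,W)\le H(B^n|X^n,W)=o(n)$. With \eqref{eq:zeroW} we get $H(\tX^n|W,Z_\star^n)=o(n)$. Eve knows $\Omega^n$, so the claim follows.\qed

\begin{Remark}
The equivocation bounds use only that the observations of the two nodes remain independent given the public communication. They therefore also hold with public common randomness and with interactive public discussion between the two transmitting nodes.
\end{Remark}

\section{Proof of Theorem~\ref{theo:zero}}\label{sec:zero}
Eve guesses the input by sampling from her posterior. Each wrong letter is a hash collision, which costs $\log M$ nats, and \eqref{eq:robust} will show that she has too little uncertainty to pay for these collisions. To apply \eqref{eq:robust}, we must know where the wrong letters are. Describing $a$ locations costs about $a\log(n/a)$ nats, which is too much when errors are sparse. We reduce the cost to $O(a\log k)$ by hiding the locations in a random set. This device comes from the work on sunflowers in \cite{ALWZ}. We also use the halving algorithm \cite{Lit} and a change of measure in the spirit of \cite{TW}.

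We drop the superscript $n$. Write $X[i]=(X_1[i],X_2[i])$ for the $i$th extended letter and $X[\cI]$ for the letters in a set $\cI$. Let $Y$ and $Z$ be the unerased outputs of the original channels, and let $g=(g_1,\dots,g_n)$. We take $Y$ independent of all other variables given $X$. Put $\delta=H(X|Y_\star)$, so that $H(X|Y)\le\delta$. Assume $k\ge6$. A constant input in \eqref{eq:robust} shows that $\theta\ge\gamma$.

\textbf{Two Elementary Bounds}: Suppose $U-X-Y$ is a Markov chain, and $U$ determines a set $\cI$ and a word $v$ indexed by $\cI^c$. Then
\begin{equation}\label{eq:near}
H(X|U,Y[\cI])\le\delta+I(X;Y[\cI^c]\,|\,U,Y[\cI])\le\delta+k\kappa\,\E\#\{i\notin\cI:X[i]\ne v[i]\},
\end{equation}
since the mutual information is at most the expected divergence between the output laws for $X[\cI^c]$ and $v$.

Next, suppose a variable $U$ determines a set $\cI$ and, for each $i\in\cI$, two distinct letters on which $g_i$ agrees. Given $U$, the function $g$ lies in a set of prior probability $M^{-|\cI|}$. Therefore
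\begin{equation}\label{eq:coll}
\E|\cI|\log M\le I(g;U).
\end{equation}

\textbf{Eve's Guess}: Let $X'$ be a conditionally independent copy of $X$ given $Z_\star$. The law of $(X,X',Z,g)$ is symmetric in $X$ and $X'$, and $g_i(X[i])=g_i(X'[i])$ for all $i$. Put
\[
\cS=\{i:X[i]\ne X'[i]\},\qquad a=\E|\cS|.
\]
By \eqref{eq:near} with $\cI=\emptyset$, we have $H(X|Z_\star)\le H(X|X')\le\delta+k\kappa a$. It therefore suffices to prove $a\le\delta$. Suppose that $a>\delta$.

\textbf{Hiding the Errors}: Draw i.i.d.\ labels $\Lambda^0[i]\in\{0,1,2\}$ with probabilities $1-2/k$, $1/k$, $1/k$, independently of everything else. Set $\Lambda[i]=2$ for $i\in\cS$ and $\Lambda[i]=\Lambda^0[i]$ otherwise. Let $\cI_l=\{i:\Lambda[i]=l\}$ and
\[
U_0=(\cI_0,X[\cI_0]),\qquad U_1=(\Lambda,X[\cI_0\cup\cI_1]).
\]
For a set $\cI$, let $\pi_\cI$ be the probability distribution proportional to $P_X(x)\prod_{i\in\cI}P(Y[i]\,|\,x[i])$. For $\cI=\{i:\Lambda^0[i]=0\}$ we have $\E[-\log\pi_\cI(X)]=\delta$. Removing one index from $\cI$ changes $\log\pi_\cI(X)$ by at most $k\kappa$, and $\cI_0=\cI\setminus\cS$. The distribution $\pi_{\cI_0}$ is independent of $X$ given $U_0$, so
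\begin{equation}\label{eq:U0}
H(X|U_0)\le\E[-\log\pi_{\cI_0}(X)]\le\delta+k\kappa a=O(ka).
\end{equation}

\textbf{A Word Close to Both Inputs}: For each $i\notin\cI_0$, restrict $P_{X|U_0}$ to the words that agree with $X$ at all earlier positions in $\cI_1$, and predict the most likely $i$th letter. A wrong prediction at a position in $\cI_1$ at least halves the remaining mass, and this mass never falls below $P(X|U_0)$. So the expected number of wrong predictions in $\cI_1$ is at most $H(X|U_0)/\log2$.

Given $(X,\cS,\cI_0)$, the labels outside $\cS\cup\cI_0$ are independent and uniform on $\{1,2\}$, and the prediction at $i$ depends only on earlier labels. Hence $\cI_2\setminus\cS$ and $\cI_1$ contain the same expected number of wrong predictions. Let $\widehat X$ equal the prediction on $\cI_2$ and $X$ elsewhere. It is a function of $U_1$, and \eqref{eq:U0} gives
\begin{equation}\label{eq:b}
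b:=\E\#\{i:\widehat X[i]\ne X[i]\}\le a+H(X|U_0)/\log2=O(ka).
\end{equation}

Let $\Gamma[i]$ be the majority of $X[i],X'[i],\widehat X[i]$, and let $\Gamma[i]=*$ if the three letters are distinct. The variable $U=(U_1,\Gamma)$ is unchanged when $X$ and $X'$ are swapped. Define the subsets of $\cS$
\[
\cS_0=\{i:\Gamma[i]=*\},\qquad \cS_1=\{i:\Gamma[i]\notin\{*,X[i]\}\}.
\]
Obtain $U^*$ from $U$ by replacing each $*$ with $*_j$, where $j$ is the least index with $X_j[i]\ne\widehat X_j[i]$. Then $H(U^*|U)\le a\log2$.

\textbf{The Cost of Conditioning on $U^*$}: For letters $x,\hat x$ and a symbol $v$, define the weight
\[
w(v|x,\hat x)=\begin{cases}
k^{-\mathbf 1\{x_1\ne\hat x_1\}-\mathbf 1\{x_2\ne\hat x_2\}}&\text{if }v=\hat x,\\
k^{-1}\mathbf 1\{x_j\ne\hat x_j\}&\text{if }v=*_j,\\
(1-3/k)\mathbf 1\{x=v\}&\text{otherwise.}
\end{cases}
\]
These weights sum over $v$ to at most one. A value $u$ of $U^*$ specifies labels $\lambda$, some revealed letters, a word $\hat x$, and symbols $v[i]$. For an input word $x$, put
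\[
w(u|x)=\Pr[\Lambda^0=\lambda]\;\mathbf 1\{x\text{ agrees with the revealed letters}\}\prod_iw(v[i]\,|\,x[i],\hat x[i]).
\]
Then $\sum_uw(u|x)\le1$. For fixed $u$, the weight $w(u|x)$ is a function of $x_1$ times a function of $x_2$.

Given $(X,X',Z,g)$, the variable $U^*$ is a function of $\Lambda$, and the realized $\lambda$ has probability $k^{|\cS|}\Pr[\Lambda^0=\lambda]$. The realized weight at $i$ is at least $k^{-2}$ if $i\in\cS$. Otherwise it is $1$ if $\widehat X[i]=X[i]$, and $1-3/k$ if not. By \eqref{eq:b},
\[
c:=\E\log\frac{P(U^*|X,X',Z,g)}{w(U^*|X)}\le3a\log k+6b/k=O(a\log k).
\]
On the other hand, $c=I(U^*;X',Z,g|X)+D(P_{XU^*}\|P_Xw)$. The measure $P_Xw$ has mass at most one. Its conditional law given $u$ is a product in $(x_1,x_2)$, because $P_X$ is. The divergence is thus at least $I(X_1;X_2|U^*)$, and
\begin{equation}\label{eq:cost}
I(U^*;Z,g|X)+I(X_1;X_2|U^*)\le c=O(a\log k).
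\end{equation}

\textbf{Counting Collisions}: The function $g$ is independent of $(X,Z)$. On $\cS_1$ we have $\Gamma[i]=X'[i]$, so \eqref{eq:coll} and \eqref{eq:cost} give
\begin{equation}\label{eq:S1}
k\theta\,\E|\cS_1|\le I(g;X,U)\le c.
\end{equation}
Similarly,
\begin{align}
k\theta a&\le I(g;X,X')\le I(g;U|X,Z)+H(X'|U,Z)\nonumber\\
&\overset{(a)}{\le}c+H(X|U,Z)\le c+a\log2+H(X|U^*,Z[\cS_0]),\label{eq:lower}
\end{align}
where $(a)$ follows from \eqref{eq:cost} and the symmetry between $X$ and $X'$.

\textbf{Restoring Eve's Channel}: Marton's inequality \cite{Marton} states that a law $P$ on $m$ coordinates and a product law $Q$ have a coupling with expected Hamming distance at most $\sqrt{mD(P\|Q)/2}$. Apply it, given $(X,U^*)$, to the $k|\cS_0|$ coordinates of $Z[\cS_0]$. We obtain a word $\bar Z$ whose conditional law is the output law of $P_{Z|X}$ for the input $X[\cS_0]$. The expected divergence is at most $c$ by \eqref{eq:cost}. By the Cauchy--Schwarz inequality, $\bar Z$ and $Z[\cS_0]$ differ in at most $\sqrt{kac}$ coordinates on average.

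Describe each coordinate of $\bar Z$ with weight $1$ for agreement and weight $1/(k|\mathcal Z|)$ for every other symbol. The weights sum to at most $1+1/k$, so
\begin{equation}\label{eq:restore}
H(\bar Z|U^*,Z[\cS_0])\le a+\sqrt{kac}\,\log(k|\mathcal Z|)=O(a\sqrt k\log^2k).
\end{equation}

\textbf{The Contradiction}: We have
\begin{align}
H(X|U^*,\bar Z)&\overset{(a)}{\le}k(\theta-\gamma)\E|\cS_0|+\mu I(X_1;X_2|U^*)+H(X|U^*,Y[\cS_0])\nonumber\\
&\overset{(b)}{\le}k(\theta-\gamma)a+\mu c+\delta+\kappa c/\theta,\label{eq:upper}
\end{align}
where $(a)$ is \eqref{eq:robust} for the law of $X[\cS_0]$ given each value of $U^*$, and $(b)$ follows from \eqref{eq:cost}, \eqref{eq:S1}, and \eqref{eq:near} with $v=\Gamma$. The last term in \eqref{eq:lower} is at most the sum of the left sides of \eqref{eq:restore} and \eqref{eq:upper}. Hence $k\gamma a=O(a\sqrt k\log^2k)$. Since $a>0$, this is false for all $k$ beyond a computable $k_0$.\qed

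\section{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}
\subsection{A Problem about Two Subspaces}
Let $A,L_1,L_2$ be symmetric $d\times d$ matrices with $\|A-I\|\le1/2$ and $L_1,L_2\succeq0$. A $d\times d$ matrix acts on $\mathbb R^d\otimes\mathbb R^n$ through the first factor, and traces are taken on this whole space. Define
\[
\beta=\sup\Big\{\tfrac1n\big[\tr(L_1P_1)+\tr(L_2P_2)\big]:\ n\ge1,\ P_1,P_2\text{ projections on }\mathbb R^d\otimes\mathbb R^n,\ P_1AP_2=0\Big\}.
\]

\begin{Lemma}\label{lem:beta}
From a Turing machine one can compute such rational matrices $A,L_1,L_2$ and rationals $\beta_0<\beta_1$ so that $\beta>\beta_1$ if the machine halts, and $\beta\le\beta_0$ otherwise.
\end{Lemma}
\begin{proof}
A game has a finite question set $\mathcal Q$, a finite answer set, a rational distribution on question pairs, and a list of winning answer pairs for each question pair. A synchronous strategy assigns to each question $x$ projections $(P_{x,a})_a$ on $\mathbb C^n$ that sum to $I$. It answers $(x,y)$ by $(a,b)$ with probability $\tr(P_{x,a}P_{y,b})/n$. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} computes from a Turing machine a game for which the supremum of the winning probability over these strategies is $1$ if the machine halts, and at most $1/2$ otherwise; see also \cite{MSS}. By identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we may use real projections.

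We pass to the game graph as in \cite{MSS}. Index the coordinates of $\mathbb R^d$ by pairs $u=(x,a)$. Put $C_{uv}=1$ if $u$ and $v$ are different answers to one question, or if in some order they lose on a question pair of positive probability. Put $C_{uv}=0$ otherwise. With $\Delta=\operatorname{diag}(1,\dots,d)$ and a small rational $\omega>0$, define for a projection $P$
\[
\Psi(P)=\omega\tr P-2\|PCP\|_2^2-\|\Delta P-P\Delta\|_2^2 .
\]
If the machine halts, the projections $P=\bigoplus_uP_u$ of nearly perfect strategies give $\sup\Psi(P)/n\ge\omega|\mathcal Q|$.

Conversely, suppose $\Psi(P)\ge n\omega(|\mathcal Q|-1/8)$. Then $\tr P\ge n(|\mathcal Q|-1/8)$, and both squared norms in $\Psi(P)$ are $O(\omega n)$. Let $P_u$ be the diagonal blocks of $P$. The off-diagonal blocks of $P$ have Frobenius norm $O(\sqrt{\omega n})$. Hence so do $P_u^2-P_u$ and, when $C_{uv}=1$, $P_uP_v$.

We round as in \cite{KPS}. For each question, treat the answers in turn. Let $R$ be the complement of the sum of the projections already chosen, and replace $P_u$ by the spectral projection of $RP_uR$ for $(1/2,1]$. Since $|\mathbf 1\{s>1/2\}-s|\le2(s-s^2)$ on $[0,1]$, induction shows that each block moves by $O(\sqrt{\omega n})$. The projections for each question are now mutually orthogonal, and their complement has trace at most $n(1/8+O(\sqrt\omega))$. Add this complement to one answer. The resulting strategy loses with probability at most $1/4+O(\sqrt\omega)$. Fix $\omega$ so that this is less than $1/2$. Then a machine that does not halt has $\sup\Psi(P)/n\le\omega(|\mathcal Q|-1/8)$.

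Finally, for a small rational $t>0$ set
\[
A=I+t(\Delta+C),\qquad L_1=(2d+1)I+\Delta-C,\qquad L_2=L_1+t(\omega I-2C^2).
\]
For $P_2=P$, the best $P_1$ is $Q^\perp$, where $Q$ projects onto the range of $AP$. If $V$ is an isometry onto the range of $P$ and $B=\Delta+C$, then in operator norm
\[
Q=AV(V\T A^2V)^{-1}V\T A=P+t(BP+PB-2PBP)+O(t^2).
\]
Consequently,
\[
\tr(L_1(Q-P))=t\big[\|\Delta P-P\Delta\|_2^2+2\|PCP\|_2^2-2\tr(C^2P)\big]+O(t^2n),
\]
so $\tr(L_1Q^\perp)+\tr(L_2P)=\tr L_1+t\Psi(P)+O(t^2n)$. A sufficiently small $t$ preserves the gap.
\end{proof}

\subsection{The Channel Pair}
Fix the data of Lemma~\ref{lem:beta}. Let $\rho$ be a small negative power of two, and put
\[
\tau=\rho^3,\qquad\sigma=\tau^{-3},\qquad q=\tau^{-6}.
\]
Constants below do not depend on $\rho$. Let $G_1,G_2$ be jointly Gaussian vectors in $\mathbb R^d$, each standard, with $\E[G_1G_2\T]=\rho A$. Put $N_j=\lfloor\sigma G_j\rfloor\bmod q$. Given $(G_1,G_2)$, draw \emph{hints} $T_1,T_2\in\{\pm1\}^d$ with independent coordinates, where coordinate $r$ of $T_j$ has mean $\sin(\rho^2(L_j^{1/2}G_j)_r)$. Let $(N_1',T_1')$ and $(N_2',T_2')$ be \emph{independent}, with the laws of $(N_1,T_1)$ and $(N_2,T_2)$. For inputs in $\mathbb Z_q^d$, define
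\[
Y=(X_1+N_1,\,X_2+N_2),\qquad Z=(Z_1,Z_2),\quad Z_j=(X_j+N_j',\,T_j').
\]
Thus the fusion center benefits from correlated noise, and Eve benefits from the hints. Let $c_0=I(N_1;N_2)-I(N_1;T_1)-I(N_2;T_2)$.

From now on all variables denote blocks of length $n$. Put $O_j=X_j+N_j$. Since $(X_j,Z_j)$ has the law of $(X_j,O_j,T_j)$, we have
\begin{align*}
I(X;Y)&=H(O_1,O_2)-H(N_1,N_2),\\
I(X;Z)&=\textstyle\sum_j[H(O_j,T_j)-H(N_j,T_j)]-I(Z_1;Z_2).
\end{align*}
Subtracting gives, for every input,
\begin{equation}\label{eq:F}
F(X)=nc_0+I(O_1;T_1)+I(O_2;T_2)-I(O_1;O_2)+I(Z_1;Z_2).
\end{equation}
So each $O_j$ should reveal much about $G_j$, while $O_1$ and $O_2$ stay nearly independent.

\textbf{The Hints}: We claim that
\begin{equation}\label{eq:hint}
\tfrac{\rho^4}2\,\E\big|\E[G_j|O_j]\big|_{L_j}^2-O(\rho^8n)\le I(O_j;T_j)\le\tfrac{\rho^4}2\,\E\big|\E[G_j|O_j,T_j]\big|_{L_j}^2+O(\rho^8n).
\end{equation}
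A sign with mean $m$ has entropy $\log2-\psi(m)$, where $m^2/2\le\psi(m)\le m^2/2+m^4$. Also $\sin(\rho^2s)=\rho^2s+O(\rho^6|s|^3)$.

For the upper bound, use $H(T_j)\le dn\log2$ and expand $H(T_j|O_j)$ by the chain rule. Each term contains $\psi$ of the conditional mean of a sine given $O_j$ and the earlier signs. The fourth moment of this mean is $O(\rho^8)$, and its second moment can only grow if we condition on all of $(O_j,T_j)$.

For the lower bound, bound $H(T_j|O_j)$ by the sum over coordinates and use $H(T_j)\ge dn\log2-O(\rho^8n)$. To see the latter, note that each sign has mean zero and each product of two or more distinct signs has mean $O(\rho^4)$. By Parseval's identity, one letter of $T_j$ has $\chi^2$-divergence $O(\rho^8)$ from uniform. This proves \eqref{eq:hint}. The bound on $\psi$ also gives $I(G_j;T_j)=O(\rho^4n)$.

\subsection{Lower Bound on the Advantage}
Suppose $P_1AP_2=0$. Let $\zeta_1,\zeta_2$ be independent centered Gaussian vectors with covariances $\tau^2P_j+\tau^{-2}P_j^\perp$, and use the inputs $X_j=\lfloor\sigma\zeta_j\rfloor\bmod q$. Then
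\[
O_j=\lfloor\sigma\bar O_j\rfloor\bmod q,\qquad\text{where }\bar O_j=\sigma^{-1}\lfloor\sigma G_j\rfloor+\zeta_j .
\]

\textbf{Near Independence}: Let $\nu$ be the Gaussian law of $(G_1+\zeta_1,G_2+\zeta_2)$, with marginals $\nu_j$ of covariance $\Sigma_j$. Since $\Sigma_j^{-1/2}=P_j+O(\tau)$, we have $\|\Sigma_1^{-1/2}A\Sigma_2^{-1/2}\|=O(\tau)$, and so $D(\nu\|\nu_1\times\nu_2)=O(\tau^2n)$.

The function $\log\frac{d\nu}{d(\nu_1\times\nu_2)}$ is a constant plus a quadratic form of operator norm $O(1)$. Rounding moves its argument by $O(\sqrt n/\sigma)$, and the argument has second moment $O(n/\tau^2)$. Its expectation therefore changes by $O(n/(\sigma\tau))=O(\tau^2n)$. By convexity of divergence, $D(P_{\bar O_1\bar O_2}\|\nu)\le dn/(\sigma\tau)^2$. Altogether,
\[
I(O_1;O_2)\le D(P_{\bar O_1\bar O_2}\|\nu_1\times\nu_2)=O(\rho^6n).
\]

\textbf{Estimation of the Noise}: Let $h$ be the representative of $O_j$ in $(-q/2,q/2]^{dn}$. A coordinate $s$ of $\lfloor\sigma\bar O_j\rfloor$ differs from that of $h$ by at most $2|s|\mathbf 1\{|s|\ge q/2\}\le4s^2/q$, and $\E s^4=O(\sigma^4/\tau^4)$. It follows that $\E|P_jh/\sigma-P_jG_j|^2=O(\tau^2n)$. The conditional mean is at least as good an estimator as $P_jh/\sigma$, so $\E|\E[G_j|O_j]|_{L_j}^2\ge\tr(L_jP_j)-O(\tau n)$.

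If the machine halts, then \eqref{eq:F}, \eqref{eq:hint}, and Lemma~\ref{lem:beta} give independent inputs with
\begin{equation}\label{eq:yes}
F(X)/n\ge c_0+\tfrac{\rho^4}2\big(\beta_1-O(\rho^2)\big).
\end{equation}

\subsection{Upper Bound on the Advantage}
We prove that every input with $I(X_1;X_2)\le\rho^6n$ satisfies
\begin{equation}\label{eq:no}
F(X)/n\le c_0+\tfrac{\rho^4}2\big(\beta+O(\sqrt\rho)\big).
\end{equation}
We have $I(Z_1;Z_2)\le\rho^6n$ and $\beta\ge0$. If $I(O_1;O_2)\ge\sum_jI(G_j;T_j)$, then \eqref{eq:no} follows at once from \eqref{eq:F}. We may thus assume that
\begin{equation}\label{eq:indep}
I(O_1,T_1;O_2,T_2)\le I(O_1;O_2)+\textstyle\sum_jI(G_j;T_j)=O(\rho^4n).
\end{equation}
Put $\widehat G_j=\E[G_j|O_j,T_j]$. By \eqref{eq:F} and \eqref{eq:hint}, it suffices to show that
\begin{equation}\label{eq:goal}
\E|\widehat G_1|_{L_1}^2+\E|\widehat G_2|_{L_2}^2\le n\beta+O(\sqrt\rho\,n).
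\end{equation}
Define $m_j=\E[\widehat G_j|X_j]$ and $\mathbf K_j=\E[\widehat G_jG_j\T|X_j]$. Bessel's inequality gives $\E\|\mathbf K_j\|_2^2\le dn$.

\textbf{Removing the Input Dependence}: This step is a form of wringing \cite{Ahl}. Given $X_1$, draw fresh i.i.d.\ samples from $P_{X_2|X_1}$. The conditional means of $\mathbf K_1$ given the first $r$ samples form a martingale whose squared increments have total mean at most $dn$. The variable $X_2$ can play the role of the next sample. So for some $r<\rho^{-2}$, the tuple $\Xi$ of the first $r$ samples satisfies
\[
\E\big\|\E[\mathbf K_1|\Xi,X_2]-\E[\mathbf K_1|\Xi]\big\|_2^2\le\rho^2dn,\qquad I(\Xi;X_1)\le rI(X_1;X_2)\le\rho^4n.
\]
Put $K_j=\E[\mathbf K_j|\Xi]$. As $\mathbf K_2$ is a function of $X_2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:wring}
\E\big\|\E[\mathbf K_1A\mathbf K_2\T|\Xi]-K_1AK_2\T\big\|_1=O(\rho n).
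\end{equation}

\textbf{Small Cross-Covariances}: Let $(v_1,v_2)$ be either $(\widehat G_1,\widehat G_2)$ or $(m_1,m_2)$. By Jensen's inequality, each $v_j$ is dominated in convex order by a standard Gaussian vector. Under the product of their marginal laws, every orthogonal matrix $\Theta$ therefore satisfies
\[
\log\E\exp(\rho^2v_1\T\Theta v_2)\le-\tfrac{dn}2\log(1-\rho^4)=O(\rho^4n).
\]
The divergence of the law of $(v_1,v_2,\Xi)$ from the product of its three marginals is at most $I(v_1;v_2)+I(\Xi;X_1)$. This is $O(\rho^4n)$ by \eqref{eq:indep} and the assumption on the input. Choose $\Theta$ as a function of $\Xi$ to attain the trace norm. The Donsker--Varadhan inequality then gives
\begin{equation}\label{eq:DV}
\E\big\|\E[v_1v_2\T|\Xi]\big\|_1=O(\rho^2n).
\end{equation}

\textbf{Hermite Expansion}: For fixed $X_j$, write $\E[\widehat G_j|X_j,G_j]=m_j+\mathbf K_jG_j+e_j$, where $e_j$ collects the Hermite terms of degree at least two. In an eigenbasis of $A$, Mehler's formula shows that terms of different degrees in $G_1$ and $G_2$ are uncorrelated, and that terms of degree $l$ have correlation at most $\|\rho A\|^l$. Thus
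\[
\E[\widehat G_1\widehat G_2\T|X,\Xi]=m_1m_2\T+\rho\,\mathbf K_1A\mathbf K_2\T+\E[e_1e_2\T|X].
\]
The last term has trace norm $\max_\Theta\E[e_1\T\Theta e_2|X]$, whose mean is at most $\|\rho A\|^2dn$. Averaging given $\Xi$ and using \eqref{eq:wring} and \eqref{eq:DV}, we obtain
\begin{equation}\label{eq:KAK}
\E\|K_1AK_2\T\|_1=O(\rho n).
\end{equation}

\textbf{Rounding to Subspaces}: Fix a value of $\Xi$. Let $P$ be the spectral projection of $K_2\T K_2$ for $[\rho,\infty)$, and let $Q$ project onto the range of $AP$. Then $\|K_2P^\perp\|\le\sqrt\rho$, and $P=K_2\T B$ for a matrix $B$ with $\|B\|\le\rho^{-1/2}$. From $Q=APA^{-1}Q$ we get $\|K_1Q\|_1\le2\rho^{-1/2}\|K_1AK_2\T\|_1$. Therefore
\begin{align*}
\sum_j\E\big[|G_j-\widehat G_j|_{L_j}^2\,\big|\,\Xi\big]
&\overset{(a)}{\ge}\sum_j\|L_j^{1/2}(I-K_j)\|_2^2\\
&\ge\|L_1^{1/2}(Q-K_1Q)\|_2^2+\|L_2^{1/2}(P^\perp-K_2P^\perp)\|_2^2\\
&\ge\tr(L_1Q)+\tr(L_2P^\perp)-O\big(\|K_1Q\|_1+\|K_2P^\perp\|_1\big)\\
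&\overset{(b)}{\ge}\tr L_1+\tr L_2-n\beta-O\big(\rho^{-1/2}\|K_1AK_2\T\|_1+\sqrt\rho\,n\big),
\end{align*}
where $(a)$ holds because, given $\Xi$, the vector $G_j$ is standard Gaussian and orthogonal to $\widehat G_j-K_jG_j$, and $(b)$ holds because $Q^\perp AP=0$. Take expectations, and use \eqref{eq:KAK} and $\E|\widehat G_j|_{L_j}^2=\tr L_j-\E|G_j-\widehat G_j|_{L_j}^2$. This proves \eqref{eq:goal}, and hence \eqref{eq:no}.

\subsection{Choice of the Parameters}
In a single letter, the signs of the first coordinates of $G_1$ and $G_2$ have correlation at least $\rho/\pi$. They can be read from $N_1$ and $N_2$ except with probability $O(\sigma^2/q^2)$. By Pinsker's inequality, $c_0$ is at least a positive constant times $\rho^2$ for small $\rho$.

We can therefore compute $\rho$ and positive rationals $\theta,\gamma$ such that the right side of \eqref{eq:yes} is at least $\theta+2\gamma$, and the right side of \eqref{eq:no}, with $\beta_0$ in place of $\beta$, is at most $\theta-2\gamma$.

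The noise laws are computable to any accuracy. Replace them by positive rational laws within variational distance $\epsilon$. By a letterwise coupling and Fano's inequality, this changes $F(X)/n$ by at most $2H_b(\epsilon)+\epsilon\log(|\mathcal Y||\mathcal Z|)$ for every input. Choose $\epsilon$ so that this is at most $\gamma$.

The claim for halting machines follows, and so does \eqref{eq:robust} for inputs with $I(X_1;X_2)\le\rho^6n$. For all other inputs, \eqref{eq:robust} follows from $F(X)\le n\log|\mathcal Y|$ if we take a rational $\mu\ge\rho^{-6}(\log|\mathcal Y|+\gamma)$.\qed

\section{Conclusion}\label{sec:conclusion}
With two transmitting nodes and side information at the eavesdropper, no algorithm can determine for all finite sources whether any secrecy is possible. This holds for independent uniform observations and invertible functions. For the leakage about a one-bit function output, no algorithm can even distinguish the two trivial bounds. The gap between the general inner and outer bounds of \cite{Gunlu} thus cannot be closed by any computable characterization.

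Our alphabets grow with the Turing machine, and we do not exhibit a single source whose least leakage is an uncomputable number. The problem for small fixed alphabets remains open. Our converse also needs the fusion center to be silent, and it would be interesting to know whether the same dichotomy holds when it may reply.

\begin{thebibliography}{99}\small
\bibitem{TuLai} W. Tu and L. Lai, On function computation with privacy and secrecy constraints, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{GBS} O. G\"unl\"u, M. Bloch, and R. F. Schaefer, Secure multi-function computation with private remote sources, arXiv:2106.09485.
\bibitem{Gunlu} O. G\"unl\"u, Function computation under privacy, secrecy, distortion, and communication constraints, \emph{Entropy} 24 (2022); arXiv:2201.03948.
\bibitem{SW} D. Slepian and J. K. Wolf, Noiseless coding of correlated information sources, \emph{IEEE Trans. Inf. Theory} 19 (1973).
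\bibitem{GEP} D. G\"und\"uz, E. Erkip, and H. V. Poor, Lossless compression with security constraints, \emph{Proc. IEEE ISIT}, 2008; arXiv:0805.2995.
\bibitem{VP} J. Villard and P. Piantanida, Secure multiterminal source coding with side information at the eavesdropper, \emph{IEEE Trans. Inf. Theory} 59 (2013).
\bibitem{PR} V. Prabhakaran and K. Ramchandran, On secure distributed source coding, \emph{Proc. IEEE ITW}, 2007.
\bibitem{KM} J. K\"orner and K. Marton, Comparison of two noisy channels, in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{Li} C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, \emph{IEEE Trans. Inf. Theory} 69 (2023).
\bibitem{Wyd} R. Wydaeghe, The uncomputability of Gaussian network capacity, arXiv:2612.51166.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.
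\bibitem{TNG} H. Tyagi, P. Narayan, and P. Gupta, When is a function securely computable?, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{VCKZ} P. K. Vippathalla, C. Chan, N. Kashyap, and Q. Zhou, Wiretap secret key agreement via secure omniscience, arXiv:2112.00394.
\bibitem{RW} R. Renner and S. Wolf, Simple and tight bounds for information reconciliation and privacy amplification, \emph{Proc. ASIACRYPT}, 2005.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, Improved bounds for the sunflower lemma, \emph{Ann. of Math.} 194 (2021).
\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, \emph{Machine Learning} 2 (1988).
\bibitem{TW} H. Tyagi and S. Watanabe, Strong converse using change of measure arguments, \emph{IEEE Trans. Inf. Theory} 66 (2020).
\bibitem{Marton} K. Marton, A simple proof of the blowing-up lemma, \emph{IEEE Trans. Inf. Theory} 32 (1986).
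\bibitem{MSS} L. Man\v{c}inska, P. Spaas, and T. Spirig, Gap-preserving reductions and RE-completeness of independent set games, arXiv:2505.05253.
\bibitem{KPS} S.-J. Kim, V. Paulsen, and C. Schafhauser, A synchronous game for binary constraint systems, \emph{J. Math. Phys.} 59 (2018).
\bibitem{Ahl} R. Ahlswede, An elementary proof of the strong converse theorem for the multiple-access channel, \emph{J. Combin. Inform. System Sci.} 7 (1982).
\end{thebibliography}
\end{document}
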